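# Optimal Error Trajectories for Continual Mean Estimation Under User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user-level private estimator that publishes a mean after every observation must trade accuracy at one step against accuracy at another. We determine this trade-off for Gaussian streams under concentrated differential privacy. For every arrival pattern, the error trajectory of every private mechanism is dominated by that of a matrix factorization whose sensitivity is measured by a per-user trace. Conversely, the error of each such factorization is attained privately at all steps that satisfy a diversity condition, up to a factor $1+o(1)$ in high dimension and a universal constant in every dimension. The attainable trajectories are therefore described by a semidefinite program. We deduce that, with $k$ samples per user, continual release increases the optimal mean squared error by a worst-case factor between $R_k$ and $R_k+2$, where $R_k=4\sum_{i\le k}(\sqrt i-\sqrt{i-1})^2\approx\ln k+4$. The factor is exactly $R_k$ when the privacy noise dominates.

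## 1 Introduction

Services that collect repeated measurements from the same people usually report averages while the data are still arriving. User-level differential privacy (DP) asks that the whole sequence of reports hide everything contributed by any one person. All reports draw on a single budget. The performance of an estimator is thus a trajectory of errors, and a gain at one step is paid for at others.

George et al. (2024) combined the user-level concentration technique of Levy et al. (2021) with binary tree mechanisms. For scalar data, under pure DP and a diversity condition, they obtained error $\tilde O(1/\sqrt t+\sqrt{k_t}/(\varepsilon t))$ at step $t$, where $k_t$ is the largest number of samples received from one user. Kalinin et al. (2026) extended this approach to vector data and to the Matrix Factorization mechanism (Li et al., 2015). They point out that their factorizations have incomparable trajectories. They leave open both the optimization over factorizations in the statistical setting and the treatment of heterogeneous users.

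The lower bounds of Kalinin et al. concern factorizations on worst-case data, while George et al. compare with lower bounds for a single release. It thus remained unknown which trajectories are attainable, whether restricting to factorizations loses anything, and whether any of the hidden logarithms is necessary.

For batch release, factorizations are optimal up to constants on large datasets or among unbiased mechanisms (Edmonds et al., 2020; Nikolov and Tang, 2024). For worst-case streams, event-level counting now has tight bounds against all mechanisms (Bairaktari et al., 2026; Harrison and Leeman, 2026), and user-level counting has tight bounds among factorizations (Andersson et al., 2026). None of these results covers continual estimation from random samples, where the contributions of one user partly cancel. For a single release with unequal sample sizes, Cummings et al. (2022) found weights that are optimal up to logarithmic factors among unbiased estimators.

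Technically, the closest work is Gaussian sequential rate–distortion theory (Tanaka et al., 2017), which replaces an arbitrary causal channel by a linear sensor with the same error covariances. We borrow this idea, together with the per-agent information accounting used in the Gaussian CEO problem (Oohama, 1998). Degue and Le Ny (2017) use a related semidefinite program to optimize a fixed linear architecture for private filtering, with neighboring signals at bounded $\ell_2$-distance.

**Contributions**: Our main contribution is **a characterization of the error trajectories attainable by arbitrary user-level private mechanisms, for every arrival pattern, with the sharp constant in high dimension** (Theorems 1–3). The sharp result holds for general Gaussian streams. For mean estimation with dominant privacy noise, we reduce it to explicit Kraft-type inequalities (Theorem 4). We then give a factorization that needs no advance knowledge of the arrival order and attains the optimal price $R_k$ relative to a single release (Theorem 5). In particular, exactly one logarithm is necessary. For heterogeneous users the price stays bounded as $k\to\infty$.

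## 2 Background

The stream $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$. Row $t$ belongs to user $u_t\in[b]$, each user owns at most $k$ rows, and the arrival pattern $(u_t)$ is public. A subscript $u$ restricts a vector or a data matrix to the positions of user $u$, and $-u$ to the remaining positions. In a *continual mechanism*, the law of the first $t$ outputs depends only on the first $t$ rows.

As in Kalinin et al. (2026), two streams are neighbors if one arises from the other by setting one user's rows to zero. We place no bound on the rows.

- A mechanism is $\rho$-zCDP if the Rényi divergence of each order $\alpha>1$ between neighboring output laws is at most $\alpha\rho$ (Bun and Steinke, 2016). We only use that the KL divergence is then at most $\rho$.
- It is $\sqrt{2\rho}$-GDP if neighboring output laws are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\sqrt{2\rho},1)$ (Dong et al., 2022). This implies $\rho$-zCDP, and hence $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

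Privacy is required on all inputs. Accuracy is measured in the following model.

**Assumption 1 (Gaussian stream).** We have $X=S+G$, where $G$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the signal $S$. The targets $\theta_1,\dots,\theta_n$ are the rows of a matrix $\Theta$. The $d$ columns of $(S,G,\Theta)$ are i.i.d., centered and jointly Gaussian with known covariance.

The targets may be a fixed mean, a drifting mean, or any linear workload applied to $X$. Let $K\succeq I$ be the covariance of a column of $X$, and $\sigma_t^2$ the variance of an entry of $\theta_t$. Write $\theta_t=X^\top h_t+\zeta_t$, where $\zeta_t$ is independent of $X$ and has entries of variance $v_t^\circ$. The error of a mechanism with outputs $\widehat\theta_t$ is
$$e_t:=\tfrac1d\,\mathbb E\|\widehat\theta_t-\theta_t\|_2^2 .$$

A *query* at step $t$ is a matrix $C$ with $n$ columns that vanish after the $t$-th. Its *ideal answer* is $CX+Z$, with fresh standard Gaussian noise $Z$. Given a list of queries, let $P_t$ be the sum of $C^\top C$ over the queries up to step $t$.

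**Definition 1 (Schedule and trace sensitivity).** A *schedule* is a sequence $0=P_0\preceq P_1\preceq\dots\preceq P_n$ of $n\times n$ matrices in which $P_t$ vanishes outside its leading $t\times t$ block. Its *trace sensitivity* is
$$\operatorname{ts}(P):=\max_{u}\sum_{j:\,u_j=u}(P_n)_{jj}.$$

Factoring the increments shows that every schedule comes from a list of queries. The posterior means of the targets given the ideal answers then form a Matrix Factorization mechanism $B(CX+Z)$ with block lower triangular factors. Its error is
$$v_t(P)=v_t^\circ+h_t^\top(K^{-1}+P_t)^{-1}h_t. \tag{1}$$
Consequently,
$$v_t(\alpha P)\le v_t(P)/\alpha\qquad(0<\alpha\le1). \tag{2}$$

The usual multi-participation sensitivity also involves the off-diagonal entries of $C^\top C$ and is NP-hard to compute (Choquette-Choo et al., 2023). The trace sensitivity involves only the diagonal. By a Schur complement, the constraints $\operatorname{ts}(P)\le\kappa$ and $v_t(P)\le e_t$ form a semidefinite program.

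## 3 Optimality of Matrix Factorization

All proofs are deferred to the appendix.

### 3.1 Lower Bound

The first theorem holds in every dimension and needs no condition on the arrival pattern.

**Theorem 1.** Under Assumption 1, for every $\rho$-zCDP continual mechanism there is a schedule $P$ with
$$\operatorname{ts}(P)\le e^{2\rho/d}-1\qquad\text{and}\qquad v_t(P)\le e_t\quad\text{for all }t.$$
For an $(\varepsilon,\delta)$-DP mechanism with $\varepsilon\le1$ and $\gamma:=41\varepsilon^2/d+11k\sqrt\delta<1$, the same holds with $\operatorname{ts}(P)\le\gamma/(1-\gamma)$.

### 3.2 Upper Bound

Ideal answers are not private, since the data are unbounded. Algorithm 1 in Appendix A subtracts from the data their prediction from earlier answers. It suppresses a user's residual whenever that user's budget would be exceeded, as in the individual filters of Feldman and Zrnic (2021).

For a list of queries $C_1,\dots,C_m$, let $C_{s,u}$ consist of the columns of $C_s$ that belong to user $u$. Define
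$$\Gamma_s:=\Big(K^{-1}+\sum_{s'<s}C_{s'}^\top C_{s'}\Big)^{-1},\qquad \operatorname{cost}:=\max_u\sum_s\operatorname{tr}\big(C_{s,u}(\Gamma_s)_{uu}C_{s,u}^\top\big).$$
Here $\Gamma_s$ is the covariance of a column of $X$ given the earlier ideal answers. For a failure probability $\beta\in(0,1)$, set
$$\chi:=\Big(1+\sqrt{2\ln(b/\beta)/d}\Big)^2,\qquad \bar\kappa:=\frac{2\rho}{\chi d}.$$

We need a small part of the budget to locate the signal more accurately than a single user could.

**Assumption 2 (Diversity).** Let $\mathcal T\subseteq[n]$ and $0<\eta\le1/4$. There is a list of *pilot* queries of cost at most $\eta\bar\kappa$ with the following property. For each $t\in\mathcal T$ and each user $u$, given the ideal pilot answers up to step $t$, a column of $S$ restricted to $\{j\le t:u_j=u\}$ has covariance at most $\eta^2I$.

Lemma 1 below gives an explicit sufficient condition for mean estimation.

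**Theorem 2.** Let Assumptions 1 and 2 hold. For every schedule with $\operatorname{ts}(P)\le(1-3\eta)\bar\kappa$, there is a $\sqrt{2\rho}$-GDP instance of Algorithm 1 with
$$e_t\le v_t(P)+10\chi\sqrt\beta\,\sigma_t^2\qquad\text{for all }t\in\mathcal T.$$

A sequence of instances is in the *high-dimensional regime* if $d\to\infty$, $\rho+\ln(b\|K\|)=o(d)$, and Assumption 2 holds with $\eta\to0$ and $\beta=(db\|K\|)^{-2}$. All $o(1)$ terms are uniform in $t$.

**Corollary 1 (Exact optimality).** In the high-dimensional regime, let $\kappa=2\rho/d$.

1. Every $\rho$-zCDP mechanism has $e_t\ge(1-o(1))\,v_t(P)$ for all $t$, for some schedule with $\operatorname{ts}(P)\le\kappa$.
2. For every such schedule, some $\sqrt{2\rho}$-GDP mechanism has $e_t\le(1+o(1))\,v_t(P)$ for all $t\in\mathcal T$.

**Remark on approximate DP.** If $\varepsilon\le1$ and $\sqrt\delta\le\varepsilon^2/(kd)$, Theorem 1 gives $\operatorname{ts}(P)=O(\varepsilon^2/d)$ in this regime. Taking $\rho=\Theta(\varepsilon^2/\ln(1/\delta))$ in Corollary 1 therefore characterizes the $(\varepsilon,\delta)$-DP trajectories up to a factor $O(\ln(1/\delta))$.

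## 4 Private User-Level Mean Estimation

We now specialize to the *mean model*
$$x_j=a_j\mu+g_j,\qquad\theta_t=\mu\sim\mathcal N(0,\sigma^2I_d),$$
with known $a_j>0$. The case $a_j\equiv1$ gives i.i.d. samples, and general weights will cover heterogeneous users. Put $k_{t,u}=\sum_{j\le t,\,u_j=u}a_j^2$ and $k_t=\max_uk_{t,u}$. Gaussian conditioning gives
$$v_t(P)=\frac1{\sigma^{-2}+\mathcal I_t(P)},\qquad \mathcal I_t(P):=a^\top P_t(I+P_t)^{-1}a. \tag{3}$$

The benchmark for a single release is the best noisy weighted average, as in Cummings et al. (2022):
$$\frac1{F_t(\kappa)}:=\min\Big\{\|w\|^2+\frac1\kappa\max_u\|w_u\|^2\;:\;a^\top w=1,\ \operatorname{supp}w\subseteq[t]\Big\},\qquad F_0:=0. \tag{4}$$

**Lemma 1.** In the mean model:

(a) The maximum of $\mathcal I_t(P)$ over schedules with $\operatorname{ts}(P)\le\kappa$ is $F_t(\kappa)$.

(b) With $L=\lceil\log_2(2+\sigma^2k_n/\eta^2)\rceil$, Assumption 2 holds for $\mathcal T=\{t:F_t(\bar\kappa)\ge16Lk_t/\eta^3\}$.

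For i.i.d. samples, uniform weights give $1/F_t(\kappa)\le1/t+k_t/(\kappa t^2)$. So step $t$ qualifies once $t/k_t$ exceeds $1+\sqrt{d/\rho}$, up to logarithms and powers of $1/\eta$. The diversity condition of Kalinin et al. (2026) imposes a requirement of the same order.

Let $\mathrm{OPT}_t$ be the infimum of $e_t$ over $\rho$-zCDP mechanisms, which may spend their whole budget on step $t$. In the high-dimensional regime, Corollary 1 and Lemma 1 give
$$\mathrm{OPT}_t=\frac{1+o(1)}{\sigma^{-2}+F_t(2\rho/d)}\qquad(t\in\mathcal T). \tag{5}$$

### 4.1 Arbitrary Dimension

For small $d$, Theorem 2 loses the logarithmic factor $\chi$. A different implementation confines this factor to the term that can be made negligible by the choice of $\beta$.

**Theorem 3.** In the mean model, let Assumption 2 hold with $\eta\le1/(4\sqrt\chi)$. For every schedule with $\operatorname{ts}(P)\le4\rho/d$, there is a $\sqrt{2\rho}$-GDP continual mechanism with
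$$e_t\le c\,v_t(P)+10\chi\sqrt\beta\,\sigma^2\qquad\text{for all }t\in\mathcal T,$$
where $c$ is a universal constant.

Since $e^{2\rho/d}-1\le4\rho/d$ for $\rho\le d/2$, this matches Theorem 1 for every $d\ge1$.

### 4.2 Attainable Trajectories

When $b\rho=o(d)$, the privacy noise dominates the sampling noise and the semidefinite program has an explicit solution. For $0=J_0\le J_1\le\dots\le J_n$, define
$$\Psi(J):=\sup_\nu\sum_{t=1}^n\frac{J_t-J_{t-1}}{\sum_uk_{t,u}/\nu_u},$$
where $\nu$ ranges over the strictly positive probability vectors on the users.

**Theorem 4 (Kraft-type inequalities).**

(a) If $\mathcal I_t(P)\ge J_t$ for all $t$, then $\Psi(J)\le\operatorname{ts}(P)$.

(b) There is a schedule with $\operatorname{ts}(P)\le\Psi(J)$ and $\mathcal I_t(P)\ge J_t/(1+b\Psi(J))$ for all $t$.

**Corollary 2 (Round robin).** Let $b$ users each contribute one i.i.d. sample in each of $k$ rounds. Consider the high-dimensional regime with $b\rho=o(d)$, where $\mathcal T$ consists of the ends of the rounds. Errors $E_1\ge\dots\ge E_k$ at these steps, with $E_1=o(\sigma^2)$, are attainable under $\rho$-zCDP up to a factor $1+o(1)$ if and only if
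$$\sum_{i=1}^{k-1}\frac1{i(i+1)E_i}+\frac1{kE_k}\le(1+o(1))\,\frac{2\rho b^2}d .$$

A single release after round $i$ has optimal error asymptotic to $d/(2\rho b^2i)$. The corollary shows that $c$ times this curve is attainable exactly when $c$ is at least the harmonic number $H_k$. By Cauchy–Schwarz, the least value of $\sum_iE_i$ lies between $(H_k-1)^2$ and $H_k^2$ times $d/(2\rho b^2)$.

### 4.3 The Price of Continual Release

Suppose that, for each user, the successive values of $k_{t,u}$ form an initial segment of a common sequence $0=q_0<q_1<\dots<q_k$. Put
$$q_i^\pm:=\sqrt{q_i}\pm\sqrt{q_{i-1}},\qquad R:=4\sum_{i=1}^k\frac{q_i^-}{q_i^+}.$$
For i.i.d. samples, $q_i=i$ and $R=R_k$.

**Definition 2 (Double-averaging factorization).** Write $F_t=F_t(\kappa)$. For $x>0$, define $\omega(x)\in\mathbb R^n$ and a schedule by
$$\omega_j(x):=\frac{\operatorname{length}\big([F_{j-1},F_j]\cap[0,x]\big)}{a_j\,x},\qquad P_t:=\frac1R\int_0^{F_t}\omega(x)\omega(x)^\top dx .$$

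The vector $\omega(x)$ computes a running mean in which each sample is weighted by the information that it adds to a single release. Averaging the noisy answers gives a running mean of running means. The increment $P_t-P_{t-1}$ has rank at most two and uses no knowledge of later arrivals.

**Theorem 5.**

(a) For every arrival pattern and every $\kappa>0$, this schedule has $\operatorname{ts}(P)\le\kappa$ and
$$\mathcal I_t(P)\ge\frac{F_t(\kappa)}{R+\min\{2,\,b\kappa R\}}\qquad\text{for all }t.$$
Hence, in the high-dimensional regime, one $\sqrt{2\rho}$-GDP mechanism has $e_t\le(1+o(1))(R+2)\,\mathrm{OPT}_t$ for all $t\in\mathcal T$. If $b\rho=o(d)$, then $R+2$ can be replaced by $R$.

(b) For fixed $\rho$, $\sigma$ and $q_1,\dots,q_k$, there are arrival patterns in the high-dimensional regime with $b\rho=o(d)$ on which every $\rho$-zCDP mechanism has
$$\max_{t\in\mathcal T}\ e_t/\mathrm{OPT}_t\ge R-o(1).$$

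For i.i.d. samples, a rescaled version of the schedule satisfies
$$\operatorname{ts}(P)\le\kappa,\qquad v_t(P)\le\frac3t+\frac{3R_kk_t}{\kappa t^2}. \tag{6}$$
Apart from its term in $\beta$, Theorem 3 then gives, in every dimension and for all $t\in\mathcal T$,
$$\mathbb E\|\widehat\mu_t-\mu\|^2=O\Big(\frac dt+\frac{d^2k_t\ln(2k)}{\rho t^2}\Big).$$
Corollary 2 shows that the remaining logarithm cannot be removed.

**Remark on heterogeneous users.** Suppose that user $u$ draws from $\mathcal N(\mu_u,I)$, where the $\mu_u\sim\mathcal N(\mu,\tau^2I)$ are independent and $\tau$ is known. Multiply each user's samples by the inverse Cholesky factor of $I+\tau^2\mathbf 1\mathbf 1^\top$. This map and its inverse are causal and preserve neighbors. The result is the mean model with
$$q_i=\mathbf 1^\top(I_i+\tau^2\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1=\frac{i}{1+i\tau^2},$$
so all results of this section apply. Table 1 collects the resulting prices.

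*Table 1: Optimal ratio between continual and single-release error in the high-dimensional regime with $b\rho=o(d)$. In each row, $c\in[3.97,4]$.*

| Users | Arrival pattern | Ratio |
|---|---|---|
| i.i.d. | round robin, ends of rounds | $H_k$ |
| i.i.d. | worst case | $R_k=\ln k+c$ |
| heterogeneous | worst case | $\ln\frac{k(1+\tau^2)}{1+k\tau^2}+c\ \le\ \ln(1+\tau^{-2})+4$ |

## 5 Conclusion and Future Directions

For Gaussian streams, matrix factorizations with a trace constraint describe the best error trajectories of all user-level zCDP mechanisms. The description is asymptotically exact in high dimension and, for mean estimation, tight up to a constant in every dimension. It shows that continual estimation is harder than a single release by a factor $\ln k+\Theta(1)$.

Several questions remain. Our upper bounds use a public arrival pattern and apply only at steps that satisfy the diversity condition. Under $(\varepsilon,\delta)$-DP, our bounds differ by a factor $O(\ln(1/\delta))$. We also do not know whether the additive $2$ in Theorem 5 is needed when sampling noise matters.

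## A The Full Algorithm

**Algorithm 1 (Filtered Matrix Factorization).** The input is a list of queries $C_1,\dots,C_m$ in chronological order. When query $s$ is due:

1. Predict the data by $\widehat X_s=\Gamma_s\sum_{s'<s}C_{s'}^\top Y_{s'}$.
2. For each user, compute the residual $T_{s,u}=C_{s,u}(X-\widehat X_s)_u$.
3. Reset $T_{s,u}$ to zero if all rows received from $u$ so far are zero, or if $\sum_{s'\le s}\|T_{s',u}\|_F^2>2\rho$.
4. Set $Y_s=C_s\widehat X_s+\sum_uT_{s,u}+Z_s$, with fresh standard Gaussian noise $Z_s$.

At the end of step $t$, let $\widehat X$ be the prediction from all answers so far. Release the projection of $\widehat X^\top h_t$ onto the centered ball of radius $\sigma_t\sqrt{\chi d}$.

## B Key Relationships

Let $T$ have $d$ i.i.d. centered Gaussian columns whose covariance has trace $c$. Then $\|T\|_F$ is a $\sqrt c$-Lipschitz function of standard Gaussians, with mean at most $\sqrt{dc}$. Gaussian concentration gives
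$$\mathbb P\big[\|T\|_F^2>\chi dc\big]\le\beta/b. \tag{7}$$

The next lemma is a case of fully adaptive composition (Smith and Thakurta, 2022). We include its short proof.

**Lemma 2.** Let a mechanism release $Y_s=f_s(X,Y_{<s})+Z_s$ for $s\le m$, with independent standard Gaussian $Z_s$. Suppose that for all neighbors $X,X'$ and all transcripts $y$, the differences $D_s=f_s(X,y_{<s})-f_s(X',y_{<s})$ satisfy $\sum_s\|D_s\|_F^2\le2\rho$. Then the mechanism is $\sqrt{2\rho}$-GDP.

*Proof.* Fix $X,X'$. Append one scalar Gaussian release so that $\sum_s\|D_s\|_F^2=2\rho$ on every transcript. This can only make testing easier. Under $X'$, the log-likelihood ratio is $\sum_s\langle D_s,Z_s\rangle-\rho$. Iterated conditioning gives $\mathbb E\exp(\lambda\sum_s\langle D_s,Z_s\rangle-\lambda^2\rho)=1$ for all real $\lambda$. So the log-likelihood ratio has law $\mathcal N(-\rho,2\rho)$, as it does when testing $\mathcal N(0,1)$ against $\mathcal N(\sqrt{2\rho},1)$. The Neyman–Pearson lemma completes the proof. ∎

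**Lemma 3.** Suppose $\mathbb E[\|\widehat\theta-\theta_t\|^2\mathbf 1_{\mathcal G}]\le dv$ for an event with $\mathbb P[\mathcal G]\ge1-2\beta$. Then the projection of $\widehat\theta$ onto the centered ball of radius $r=\sigma_t\sqrt{\chi d}$ has error at most $v+10\chi\sqrt\beta\,\sigma_t^2$.

*Proof.* On $\mathcal G\cap\{\|\theta_t\|\le r\}$, projecting does not increase the distance to $\theta_t$. By (7), the complement has probability at most $3\beta$. There the distance is at most $r+\|\theta_t\|$, whose $L^4$-norm is at most $(1+3^{1/4})r$. By Cauchy–Schwarz, the complement contributes at most $(1+3^{1/4})^2r^2\sqrt{3\beta}\le10r^2\sqrt\beta$. ∎

Finally, $\|P_t\|\le\operatorname{tr}P_n\le b\operatorname{ts}(P)$ and (3) give
$$\frac{a^\top P_ta}{1+b\operatorname{ts}(P)}\ \le\ \mathcal I_t(P)=\min_y\big\{\|a-y\|^2+y^\top P_ty\big\}\ \le\ a^\top P_ta. \tag{8}$$

## C Proofs

### C.1 Proof of Theorem 1

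Let $Y=(Y_1,\dots,Y_n)$ be the outputs, and let a superscript $i$ denote the $i$-th column. Define
$$M_t:=\frac1d\sum_{i=1}^d\mathbb E\operatorname{Cov}(X^i\mid Y_{\le t}).$$
By the law of total covariance, $K=M_0\succeq M_1\succeq\dots\succeq M_n$. We show that $P_t=M_t^{-1}-K^{-1}$ is well defined and is the required schedule.

**Step 1: What is revealed about one user.** Fix $u$ and let $\Sigma=((K^{-1})_{uu})^{-1}$ be the covariance of $X_u^i$ given $X_{-u}$. Since $K\succeq I$, we have $\Sigma\succeq I$. The matrix
$$W=\Sigma^{-1/2}\big(X_u-\mathbb E[X_u\mid X_{-u}]\big)$$
is standard Gaussian and independent of $X_{-u}$. Let $D=\frac1d\sum_i\mathbb E\operatorname{Cov}(W^i\mid Y,X_{-u})$, with eigenvalues $\lambda_l\in[0,1]$. We claim that $D\succ0$ and that $\operatorname{tr}(D^{-1}-I)$ obeys the bound asserted for $\operatorname{ts}(P)$.

*Under zCDP.* The mutual information between $W$ and $Y$ given $X_{-u}$ is at most the expected KL divergence from the output law on $X$ to any law that depends only on $X_{-u}$. Taking the output law with user $u$ set to zero bounds it by $\rho$. On the other hand, subadditivity of entropy, the Gaussian maximum entropy bound and concavity of $\ln\det$ show that it is at least $-\frac d2\ln\det D$. Hence $D\succ0$ and
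$$\sum_l(\lambda_l^{-1}-1)\le\prod_l\lambda_l^{-1}-1\le e^{2\rho/d}-1 .$$

*Under $(\varepsilon,\delta)$-DP.* We use a tracing argument in the style of Dwork et al. (2015). Put
$$\widehat W=\mathbb E[W\mid Y,X_{-u}],\qquad T=\langle\widehat W,W\rangle,\qquad \Lambda=\mathbb E\|\widehat W\|_F^2=d\sum_l(1-\lambda_l).$$
Let $p$ be the law of $(X,Y)$. Let $p'$ be its law when the mechanism is instead run with an independent copy of $W$. We identify both laws with their densities with respect to $p+p'$. Passing through the zeroed stream shows that they are $(2\varepsilon,\delta')$-indistinguishable with $\delta'=(1+e^\varepsilon)\delta$. Therefore
$$|p-p'|\le(e^{2\varepsilon}-1)p'+\xi,\qquad \xi:=(p-e^{2\varepsilon}p')_++(p'-e^{2\varepsilon}p)_+,$$
where $\int\xi\le2\delta'$ and $\xi\le p+p'$.

Under $p'$, $T$ has mean $0$ and second moment $\Lambda\le kd$. Under $p$, it has mean $\Lambda$ and second moment at most $\mathbb E\|W\|_F^4\le3(kd)^2$. By Cauchy–Schwarz,
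$$\Lambda=\int T\,(p-p')\le(e^{2\varepsilon}-1)\sqrt\Lambda+2kd\sqrt{2\delta'}.$$
It follows that $\Lambda\le(e^{2\varepsilon}-1)^2+4kd\sqrt{2\delta'}\le\gamma d$. Thus every $\lambda_l\ge1-\gamma$, and $\sum_l(\lambda_l^{-1}-1)\le\gamma/(1-\gamma)$.

**Step 2: Trace sensitivity.** Conditioning also on $X_{-u}$ decreases expected variances. So for every $z\in\mathbb R^n$,
$$z^\top M_nz\ge z_u^\top\Sigma^{1/2}D\Sigma^{1/2}z_u .$$
As this holds for every user, $M_n\succ0$. Hence the $P_t$ are well defined and increasing. Apply the identity $y^\top M_n^{-1}y=\max_z(2y^\top z-z^\top M_nz)$ to vectors $y$ supported on user $u$. This gives $(M_n^{-1})_{uu}\preceq\Sigma^{-1/2}D^{-1}\Sigma^{-1/2}$, and so
$$(P_n)_{uu}\preceq\Sigma^{-1/2}(D^{-1}-I)\Sigma^{-1/2}.$$
Since $\Sigma\succeq I$, the trace of the right side is at most $\operatorname{tr}(D^{-1}-I)$.

**Step 3: Causality.** Write $X_{>t}=HX_{\le t}+\Xi$, with $\Xi$ independent of $X_{\le t}$. Because the mechanism is continual, $\Xi$ is independent of $(X_{\le t},Y_{\le t})$. Let $U=\begin{pmatrix}I&0\\-H&I\end{pmatrix}$. Then $UM_tU^\top$ and $UKU^\top$ are block diagonal with the same second block. So for some $t\times t$ matrix $A$,
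$$P_t=U^\top\operatorname{diag}(A,0)\,U=\operatorname{diag}(A,0).$$

**Step 4: Error.** The residual $\zeta_t$ is independent of $(X,Y)$. Any function of $Y_{\le t}$ therefore has error at least $v_t^\circ+h_t^\top M_th_t$, which equals $v_t(P)$ by (1). ∎

### C.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Given the earlier answers, $T_{s,u}$ depends only on $X_u$ and vanishes when $X_u=0$. Moreover, $\sum_s\|T_{s,u}\|_F^2\le2\rho$ always holds. By Lemma 2, Algorithm 1 is $\sqrt{2\rho}$-GDP for every list of queries.

Now run the algorithm with the same noise but without resets. Its answers are then the ideal ones, and $\widehat X_s$ is the posterior mean of $X$. For each $u$, the stacked matrix $(T_{s,u})_s$ has i.i.d. centered Gaussian columns whose covariance has trace at most the cost of the list. If the cost is at most $\bar\kappa$, then by (7) no user exceeds $2\rho$, except with probability $\beta$. Zero rows have probability zero. By induction on $s$, **the two runs coincide with probability at least $1-\beta$.**

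Take the following list. Start with the pilot. At each $t\in\mathcal T$, after the pilot queries of that step, insert a query with $C^\top C=P_t-P_{t'}$, where $t'$ is the preceding element of $\mathcal T\cup\{0\}$. Insertions decrease the matrices $\Gamma_s$, so the pilot still costs at most $\eta\bar\kappa$.

Consider an inserted query at step $t$ and a unit vector $z$ supported on $\{j\le t:u_j=u\}$. Given the earlier answers, $z^\top S^i$ has standard deviation at most $\eta$, and $z^\top G^i$ has standard deviation at most $1$. Hence $z^\top\Gamma_sz\le(1+\eta)^2$. The total cost is at most
$$\eta\bar\kappa+(1+\eta)^2(1-3\eta)\bar\kappa\le\bar\kappa .$$
At $t\in\mathcal T$, the ideal posterior mean has error at most $v_t(P)$. Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* In this regime $\kappa\to0$ and $\chi\to1$. So both $e^\kappa-1$ and $(1-3\eta)\bar\kappa$ equal $(1+o(1))\kappa$, and by (2) rescaling a schedule between these budgets changes its errors by a factor $1+o(1)$. For $\operatorname{ts}(P)\le1$ we have $K^{-1}+P_t\preceq2b\|K\|K^{-1}$, and hence $\sigma_t^2\le2b\|K\|v_t(P)$. The additive term in Theorem 2 is thus at most $20\chi v_t(P)/d$. ∎

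### C.3 Proof of Lemma 1

(a) Write $P_t=C^\top C$. Then $1/\mathcal I_t(P)$ is the least per-coordinate variance of an unbiased estimator of $\mu$ of the form $y^\top(CX+Z)$. With $w=C^\top y$, unbiasedness means $a^\top w=1$, and the variance is $\|w\|^2+\|y\|^2$. Since $\|w_u\|^2\le\kappa\|y\|^2$, we get $\mathcal I_t(P)\le F_t(\kappa)$. Equality holds for the single query $\sqrt\kappa\,w^\top/\max_u\|w_u\|$, where $w$ is optimal in (4).

(b) The pilot repeatedly doubles its precision, as in Biswas et al. (2020). Let $p_\ell=2^\ell/\sigma^2$ and $F_t=F_t(\bar\kappa)$. For $\ell=1,2,\dots$, run level $\ell$ at the first $t\in\mathcal T$ with $k_t/\eta^2>p_{\ell-1}$, if there is one. At most $L$ levels are run. Level $\ell$ is the query $\sqrt{2p_\ell}\,w^\top$, where $w$ is optimal in (4) at that step.

At that step, $p_\ell\le2k_t/\eta^2\le F_t/2$. The answer gives an unbiased estimate with variance at most $1/F_t+1/(2p_\ell)\le1/p_\ell$. So the posterior variance of an entry of $\mu$ after level $\ell$ is at most $1/p_\ell$, which also holds for $\ell=0$.

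We have $(w_u^\top a_u)^2\le k_t\|w_u\|^2$ and $\|w_u\|^2\le\bar\kappa/F_t$. Level $\ell$ therefore costs user $u$ at most
$$4p_\ell\|w_u\|^2\Big(1+\frac{k_t}{p_{\ell-1}}\Big)\le\frac{4\bar\kappa(p_\ell+2k_t)}{F_t}\le\frac{16\bar\kappa k_t}{\eta^2F_t}\le\frac{\eta\bar\kappa}L .$$
By the end of any step $t\in\mathcal T$, the posterior variance is at most $\eta^2/k_t$. So the covariance of each user's signal up to that step has norm at most $\eta^2$. ∎

### C.4 Proof of Theorem 3

**Epochs.** Write $\mathcal I_t=\mathcal I_t(P)$ and $t_0=0$. Let $t_1$ be the first step in $\mathcal T$ with $\mathcal I_t\ge\sigma^{-2}$. For $\ell\ge1$, let $t_{\ell+1}$ be the first step in $\mathcal T$ with $\mathcal I_t\ge2\mathcal I_{t_\ell}$. Before $t_1$ we output zero, whose error is $\sigma^2\le2v_t(P)$ on $\mathcal T$. Afterwards we update the estimate only at the steps $t_\ell$.

Put $J_\ell=\mathcal I_{t_\ell}-\mathcal I_{t_{\ell-1}}$. For $t\in\mathcal T$ in the epoch that starts at $t_\ell$, we have $1/v_t(P)\le3\mathcal I_{t_\ell}\le6J_\ell$. It suffices to reach error $O(1/J_\ell)$ at step $t_\ell$, up to the additive term.

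**Weights.** The matrices $Q_t=I-(I+P_t)^{-1}$ are increasing, vanish outside the leading $t\times t$ block, and satisfy $Q_t\preceq I$ and $Q_t\preceq P_t$. Let $\Delta_\ell=Q_{t_\ell}-Q_{t_{\ell-1}}$ and $w_\ell=\Delta_\ell a/J_\ell$. Then $a^\top w_\ell=1$, and Cauchy–Schwarz gives $J_\ell w_\ell w_\ell^\top\preceq\Delta_\ell$. Hence
$$\|w_\ell\|^2\le1/J_\ell,\qquad\sum_\ell J_\ell\|w_{\ell,u}\|^2\le4\rho/d. \tag{9}$$

Fix $\ell$ and drop it from the notation, with $t=t_\ell$. For each user seen so far, let
$$\bar x_u=\frac1{k_{t,u}}\sum_{j\le t,\,u_j=u}a_jx_j=\mu+\xi_u .$$
The $\xi_u\sim\mathcal N(0,I/k_{t,u})$ are independent. Let $\pi$ be the probability vector proportional to $\sqrt{k_{t,u}}\|w_u\|$. Its normalizer is at least $a^\top w=1$, so $\pi_u^2/k_{t,u}\le\|w_u\|^2$.

**Mechanism.** Run the pilot alone through Algorithm 1, with $\rho/2$ in place of $\rho$. Let $\mathcal B$ be the ball of radius $\sqrt{d/k_t}$ around its unprojected estimate $m_0$ at step $t$. The pilot costs at most $\bar\kappa/2$, and its ideal error is at most $\eta^2/k_t$. The coupling of Section C.2 and (7) give $\mathbb P[\mu\in\mathcal B]\ge1-2\beta$.

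We take noisy gradient steps on a weighted Huber loss (cf. Zhao et al., 2024). Let $\operatorname{clip}_u$ be the projection onto the centered ball of radius $6\sqrt{d/k_{t,u}}$. Choose $N\ge1$ with $4^N\ge J/k_t$. For $i=1,\dots,N$, set
$$m_i=\Pi_{\mathcal B}\Big(m_{i-1}+\sum_{u:\,\bar x_u\ne0}\pi_u\operatorname{clip}_u(\bar x_u-m_{i-1})+Z_i\Big),\qquad Z_i\sim\mathcal N\Big(0,\frac{288\cdot2^{N-i}}J I\Big).$$
Release $m_N$, projected as in Lemma 3.

**Privacy.** Measured in units of the noise, the squared shifts caused by zeroing user $u$ in this epoch sum to at most
$$\sum_{i=1}^N\frac{36d\,\pi_u^2}{k_{t,u}}\cdot\frac{J\,2^{i-N}}{288}\le\frac d4J\|w_u\|^2 .$$
By (9), the total over all epochs is at most $\rho$. The pilot adds at most $\rho$, so Lemma 2 applies.

**Accuracy.** Suppose $\mu\in\mathcal B$, and put $\Xi=\sum_u\pi_u\operatorname{clip}_u(\xi_u)$ and $z=m_{i-1}-\mu$. Almost surely no user is omitted. Before projection, the new error is then
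$$\Xi+Z_i+\sum_u\pi_u\big[\phi_u(\xi_u)-\phi_u(\xi_u-z)\big],\qquad\phi_u(y):=y-\operatorname{clip}_u(y).$$
The map $\phi_u$ is $1$-Lipschitz, so each bracket has norm at most $\|z\|$. Since $\|z\|\le2\sqrt{d/k_t}$, the bracket vanishes unless $\|\xi_u\|>4\sqrt{d/k_{t,u}}$.

Let $O$ be the total $\pi$-weight of the users with such a large $\xi_u$. By Markov's inequality and independence, $\mathbb EO\le1/16$ and $\operatorname{Var}O\le\sum_u\pi_u^2/16\le k_t/(16J)$. Chebyshev's inequality gives $\mathbb P[O>1/2]\le k_t/J$. On that event $\|m_N-\mu\|^2\le4d/k_t$, which contributes at most $4d/J$.

If $O\le1/2$, iterating the recursion gives
$$\|m_N-\mu\|\le2^{-N}\sqrt{d/k_t}+2\|\Xi\|+\sum_{i=1}^N2^{i-N}\|Z_i\|.$$
The summands of $\Xi$ are independent and symmetric, so $\mathbb E\|\Xi\|^2\le d/J$. The right side thus has $L^2$-norm $O(\sqrt{d/J})$. These bounds hold pathwise, so independence from the pilot is not needed. Apply Lemma 3 with $\mathcal G=\{\mu\in\mathcal B\}$. ∎

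### C.5 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* (a) Fix $\nu$, and put $V_t=\sum_uk_{t,u}/\nu_u$ and $D_\nu=\operatorname{diag}(\nu_{u_1},\dots,\nu_{u_n})$. The increment $\Delta_t=P_t-P_{t-1}$ is positive semidefinite and supported on $[t]\times[t]$. Hence $a^\top\Delta_ta\le V_t\operatorname{tr}(D_\nu\Delta_t)$. With $J'_t=a^\top P_ta$, summing gives
$$\sum_t\frac{J'_t-J'_{t-1}}{V_t}\le\operatorname{tr}(D_\nu P_n)\le\operatorname{ts}(P).$$
The left side equals $\sum_tJ'_t(V_t^{-1}-V_{t+1}^{-1})$, where $V_{n+1}^{-1}:=0$. These coefficients are nonnegative, and $J'_t\ge J_t$ by (8). This proves the claim.

(b) For each $t$, choose a probability vector $\pi_t$ on the users seen so far. Ask the single-row query whose $j$-th entry, for $j\le t$, is
$$\sqrt{J_t-J_{t-1}}\;\pi_{t,u_j}\,a_j/k_{t,u_j}.$$
Then $a^\top P_ta=J_t$ and
$$\operatorname{ts}(P)=\max_\nu\sum_t(J_t-J_{t-1})\sum_{u:\,k_{t,u}>0}\frac{\nu_u\pi_{t,u}^2}{k_{t,u}},$$
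where $\nu$ ranges over the closed simplex. The expression is convex in $\pi$ and linear in $\nu$. By the minimax theorem, its min-max value equals its max-min value. For positive $\nu$, the minimum over $\pi$ is $\sum_t(J_t-J_{t-1})/V_t$, and this minimum is continuous in $\nu$ on the closed simplex. So some choice of $\pi$ has $\operatorname{ts}(P)=\Psi(J)$. Now use (8). ∎

*Proof of Corollary 2.* Let $J$ jump only at the ends of rounds, taking the value $1/E_i$ after round $i$. At that step $\sum_uk_{t,u}/\nu_u\ge ib^2$, with equality for uniform $\nu$. Summation by parts shows that $b^2\Psi(J)$ is the left side of the stated inequality. The term $\sigma^{-2}$ in (3) is $o(1/E_i)$, and $b\kappa\to0$ for $\kappa=2\rho/d$. Both directions follow from Theorem 4, Corollary 1 and (2). ∎

### C.6 Proof of Theorem 5

**Increments of the benchmark.** Let $\Phi(z)=\|z\|^2+\kappa^{-1}\max_u\|z_u\|^2$. By homogeneity, (4) is equivalent to
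$$F_t=\max_{\operatorname{supp}z\subseteq[t]}\big\{2a^\top z-\Phi(z)\big\}.$$
Setting $z_t$ to zero decreases $\Phi$ by at least $z_t^2$. Hence
$$0\le F_t-F_{t-1}\le a_t^2. \tag{10}$$
Since $\Phi$ depends only on the norms $y_u=\|z_u\|$, we also have
$$\sqrt{F_t}=\max\Big\{\sum_u\sqrt{k_{t,u}}\,y_u:\ \|y\|_2^2+\kappa^{-1}\|y\|_\infty^2\le1\Big\}. \tag{11}$$
Every feasible $y$ has $|y_u|\le\sqrt\kappa$. So if row $t$ is the $i$-th sample of its user,
$$\sqrt{F_t}-\sqrt{F_{t-1}}\le\sqrt\kappa\,q_i^-. \tag{12}$$

**Part (a), sensitivity.** Let row $j$ be the $i$-th sample of its user, so that $a_j^2=q_i^-q_i^+$. By Fubini's theorem, the inequality $\max(y,y')\ge\sqrt{yy'}$, and (12),
$$R\,(P_n)_{jj}\le\frac1{a_j^2}\iint_{[F_{j-1},F_j]^2}\frac{dy\,dy'}{\max(y,y')}\le\frac{4\big(\sqrt{F_j}-\sqrt{F_{j-1}}\big)^2}{a_j^2}\le4\kappa\,\frac{q_i^-}{q_i^+}.$$
Summing over one user's rows gives $\operatorname{ts}(P)\le\kappa$.

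**Part (a), accuracy.** We have $a^\top\omega(x)=1$ for $x\le F_n$, so $a^\top P_ta=F_t/R$. By (8), $\mathcal I_t(P)\ge F_t/(R+b\kappa R)$.

For the other bound, let $w=F_t^{-1}\int_0^{F_t}\omega(x)\,dx$. Then $a^\top w=1$, and for $j\le t$,
$$w_j=\frac1{a_jF_t}\int_{F_{j-1}}^{F_j}\ln\frac{F_t}y\,dy .$$
Cauchy–Schwarz and (10) give
$$\|w\|^2\le\frac1{F_t^2}\int_0^{F_t}\ln^2\frac{F_t}y\,dy=\frac2{F_t}.$$
For every vector $y$, Jensen's inequality gives $(w^\top y)^2\le(R/F_t)\,y^\top P_ty$. Therefore
$$1=\big(w^\top(a-y)+w^\top y\big)^2\le\frac{2+R}{F_t}\Big(\|a-y\|^2+y^\top P_ty\Big).$$
By (8), $\mathcal I_t(P)\ge F_t/(R+2)$. The statements about mechanisms follow from (3), (5) and Corollary 1.

To obtain (6), build the schedule from $F_t(\kappa/R)$ and omit the factor $1/R$. The same computations give $\operatorname{ts}(P)\le\kappa$ and $\mathcal I_t(P)\ge F_t(\kappa/R)/3$. Then use uniform weights in (4).

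**Part (b), the arrival pattern.** Let $d\to\infty$ and set
$$\kappa=2\rho/d,\quad b=\lceil d^{3/4}\rceil,\quad b_0=\lceil d^{2/3}\rceil,\quad x_0=b_0\ln d,\quad x_1=bq_1^+ .$$
User $u\in[b]$ delivers its $i$-th sample at clock time $uq_i^+$, which increases with $i$. Order the stream by clock time, breaking ties arbitrarily. Let $t(x)$ be the number of samples delivered by time $x$, and let $\mathcal T=\{t(x):x_0\le x\le x_1\}$.

For $x\le x_1$, exactly $\lfloor x/q_i^+\rfloor$ users have delivered their $i$-th sample. Uniformly on $[x_0,x_1]$,
$$A(x):=\sum_u\sqrt{k_{t(x),u}}=\sum_iq_i^-\lfloor x/q_i^+\rfloor=(1+o(1))\frac{Rx}4 .$$
By (11), $\kappa A(x)^2/(1+b\kappa)\le F_{t(x)}\le\kappa A(x)^2$. Since $b\kappa\to0$,
$$F_{t(x)}=(1+o(1))\frac{\kappa R^2x^2}{16}=\Omega(d^{1/3}).$$
Also $\|K\|\le1+\sigma^2bq_k$, so $\chi\to1$ and Lemma 1(b) applies with $\eta=d^{-1/10}$. The instances are thus in the high-dimensional regime, and (5) gives $\mathrm{OPT}_t=(1+o(1))/F_t$ on $\mathcal T$.

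**Part (b), the bound.** Suppose that, along a subsequence, some mechanisms satisfy $e_t\le c\,\mathrm{OPT}_t$ on $\mathcal T$ for a constant $c$. Theorem 1 gives schedules with $\operatorname{ts}(P)\le(1+o(1))\kappa$ such that $J_t:=\mathcal I_t(P)\ge(1-o(1))F_t/c$ on $\mathcal T$. The sequence $J$ is nondecreasing by (8).

Take $\nu_u=1/(H\max\{u,b_0\})$, whose normalizer satisfies $H\le1+\ln(b/b_0)$. A step $t$ with clock time $x\le x_1$ has
$$\sum_u\frac{k_{t,u}}{\nu_u}\le H\sum_iq_i^-q_i^+\sum_{u\le x/q_i^+}\max\{u,b_0\}\le(1+o(1))\,\frac{HR}8\max\{x,x_0\}^2,$$
where we used $b_0=o(x_0)$. Moreover, $\max\{x,x_0\}^{-2}\ge\int_{\max\{x,x_0\}}^{x_1}2y^{-3}\,dy$. Theorem 4(a) now yields
$$(1+o(1))\,\kappa\ \ge\ \frac8{HR}\int_{x_0}^{x_1}\frac{2J_{t(y)}}{y^3}\,dy\ \ge\ (1-o(1))\,\frac{\kappa R}c\cdot\frac{\ln(x_1/x_0)}H .$$
Both $\ln(x_1/x_0)$ and $1+\ln(b/b_0)$ are asymptotic to $\frac1{12}\ln d$. Hence $c\ge R$. ∎

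**The values in Table 1.** The first term of $R$ equals $4$. For $i\ge2$, put $y_i=\ln(q_i/q_{i-1})$. The $i$-th term is $4\tanh(y_i/4)$, which lies between $y_i-y_i^3/48$ and $y_i$. In both models $y_i\le1/(i-1)$, so $\sum_iy_i^3/48<0.03$. Therefore
$$\ln(q_k/q_1)+3.97\le R\le\ln(q_k/q_1)+4 .$$
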